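\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\wU}{\widehat{U}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Horizon Monotonicity of Optimal Consumption for General Utility with a Drawdown Constraint and No Bequest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent without a bequest motive who invests in a Black--Scholes market with positive interest rate and must keep consumption above a fixed positive fraction of its past maximum. Utility is smooth, strictly concave and bounded above by a sublinear power. We ask whether, at given wealth and given past maximum, consumption is non-increasing in the remaining horizon, as it is without the constraint.

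We prove that this holds for every utility if and only if the discount rate is at most the interest rate. It holds for all market parameters and discount rates if and only if relative risk aversion is everywhere at least one. The main tool expresses the effect of the horizon through down-and-out calls whose barriers are the dual free boundaries.

When the discount rate exceeds the interest rate, we obtain the first-order long-horizon asymptotics of the three wealth thresholds, under an integrability condition on marginal utility. The thresholds can converge from above, even for power utility. For a suitable utility, all three change direction infinitely often.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10.
\end{abstract}

\section{Introduction}

In Merton's consumption and investment problem \cite{Mer69} without bequest, an agent who must make the same wealth last longer consumes less. This is true for every utility, because at a fixed Lagrange multiplier a longer plan is the shorter plan followed by further spending. The argument is lost when consumption creates a commitment. A longer horizon adds years of spending, but it also makes the agent postpone every rise in the standard of living.

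Dybvig \cite{Dyb95} modelled such a commitment by forbidding consumption to fall. Riedel \cite{Rie09} solved this ratchet problem for general utility, and Watson and Scott \cite{WS14} and Jeon, Koo and Shin \cite{JKS18} treated finite horizons. Arun \cite{Arun12} allowed consumption to fall to a fraction $b$ of its running maximum. Jeon and Park \cite{JP21} reduced this drawdown problem, for general utility, to a family of optimal stopping problems, and Jeon and Oh \cite{JO22} carried the method to a finite horizon. Chen, Li, Yi and Yu \cite{CLYY} studied a finite-horizon version with bankruptcy. Tanana \cite{Tan23} developed the duality theory in semimartingale markets.

Our starting point is the paper of Guan, Gu, Zhang and Li \cite{GGZL}. For general utility, they describe the optimal policy by three wealth thresholds $x^L$, $x^H$ and $x^*$, which depend on time and on the past maximum $h$. At these levels consumption leaves its floor, reaches $h$, and sets a new maximum. They study the monotonicity of the thresholds in $h$, and they show that the dual free boundary is monotone in time. The corresponding question for the wealth thresholds is not raised there. To our knowledge, none of the works above gives conditions under which consumption is monotone in the horizon.

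We give two sharp conditions, both independent of $b\in(0,1]$. Without bequest, monotonicity holds for all utilities exactly when the discount rate $\rho$ is at most the interest rate $r$. It holds for all parameters exactly when relative risk aversion is at least one. If $\rho>r$, an agent with a longer horizon can therefore consume strictly more than an otherwise identical agent with a shorter one. This happens already in the finite-horizon version of Dybvig's model with power utility. Moreover, when $\rho>r$, any utility can be changed above an arbitrarily high consumption level so that the three thresholds at a given $h$ oscillate forever.

The reduction to optimal stopping is taken from \cite{JKS18,JP21,JO22,GGZL}. Differentiating a stopping value in time is the classical link with the Stefan problem \cite{Fr75,vM76}, and far-from-expiry asymptotics are known for the American put \cite{CCC11}. The new step is a regrouping of the stopping problems, formula \eqref{key}. It reduces the question to whether the delta of a down-and-out call can exceed that of a forward contract.

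Section 2 sets up the model, and Section 3 states the results. Section 4 recalls the reduction to an obstacle problem. Sections 5 and 6 determine how the obstacle problem and the dual problem depend on the horizon. Section 7 returns to the wealth variable and proves the theorems.

\section{Model formulation}

Let $W$ be a Brownian motion with its augmented filtration. The bond pays interest $r>0$. The stock has drift $\mu>r$, volatility $\sigma>0$ and Sharpe ratio $\kappa=(\mu-r)/\sigma$. The discount rate is $\rho>0$. We call $(r,\rho,\kappa)$ an \emph{environment}, and we fix $b\in(0,1]$ throughout.

The present time is $0$, the remaining horizon is $\tau$, and the past maximum of consumption is $h>0$. Wealth follows
\[
\mathrm{d}X_s=[rX_s+(\mu-r)\Pi_s-C_s]\dd s+\sigma\Pi_s\dd W_s,\qquad X_0=x.
\]
A progressively measurable pair $(\Pi,C)$ is admissible if $\E\int_0^\tau(C_s+\Pi_s^2)\dd s<\infty$, $X\ge0$, and
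\begin{equation}\label{dd}
C_s\ge b\Big(h\vee\sup_{u\le s}C_u\Big),\qquad 0\le s\le\tau.
\end{equation}
With $A(\tau)=(1-e^{-r\tau})/r$, the value function is
\[
V(x,\tau,h)=\sup_{\Pi,C}\E\int_0^\tau e^{-\rho s}U(C_s)\dd s,\qquad x>bhA(\tau).
\]
By a \emph{utility} we mean a function satisfying
\begin{equation}\label{U}
U\in C^2(0,\infty),\quad U'>0,\quad U''<0,\quad U'(c)=O(c^{-\delta})\ \text{as } c\to\infty,\ \text{for some }\delta>0.
\end{equation}
By concavity, this is the class used in \cite{GGZL}. Our model is theirs with zero terminal utility. We omit the bequest because, with one, monotonicity in the horizon can fail even without the constraint. Let $I$ be the inverse of $U'$, with $I(y)=0$ for $y\ge U'(0+)$.

The optimal consumption process is unique and continuous (Proposition \ref{dual}). Denote its initial value by $c^*(x,\tau,h)$. The thresholds $x^L\le x^H\le x^*$ are functions of $(\tau,h)$. The first two are the wealth levels at which $V_x=U'(bh)$ and $V_x=U'(h)$, and
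\begin{equation}\label{rule}
c^*\ \begin{cases}
=bh,& x\le x^L,\\
=I(V_x)\in(bh,h),& x^L<x<x^H,\\
=h,& x^H\le x\le x^*,\\
>h,& x>x^*.
\end{cases}
\end{equation}
The property under study is
\begin{equation}\tag{M}
c^*(x,\tau',h)\le c^*(x,\tau,h)\quad\text{for all } h>0,\ 0<\tau<\tau',\ x>bhA(\tau').
\end{equation}

Define $k$ and the positive numbers $\alpha,\beta$ by
\[
k=1+\frac{2(\rho-r)}{\kappa^2},\qquad \beta-\alpha=k,\qquad \alpha\beta=\frac{2r}{\kappa^2}.
\]
Then $(\alpha+1)(\beta-1)=2\rho/\kappa^2$, so $\beta>\max\{k,1\}$. Note that $k>1$ exactly when $\rho>r$.

\section{Main results}

Our first result answers the question in both directions.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] In a given environment, {\rm(M)} holds for every utility if and only if $\rho\le r$.
\item[(ii)] For a given utility, {\rm(M)} holds in every environment if and only if
\begin{equation}\label{RRA}
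-cU''(c)/U'(c)\ge1\quad\text{for all }c>0.
\end{equation}
\end{enumerate}
If $\rho\le r$ or \eqref{RRA} holds, then $V_x$, $x^L$, $x^H$ and $x^*$ are strictly increasing in $\tau$. If $\rho\le r$, each threshold remains non-decreasing in $\tau$ after the cost $bhA(\tau)$ of the floor is subtracted.
\end{theorem}

Multiplying $r$, $\rho$ and $\kappa^2$ by a common factor only rescales time and wealth. Hence (ii) remains true if the horizons in (M) are restricted to any fixed interval $(0,T]$.

The necessity statements come from the behavior at long horizons. Let $B_\infty(c)$ be the unique root $B\in(0,U'(c))$ of
\begin{equation}\label{root}
\alpha U'(c)B^{-\alpha-1}-(\alpha+1)B^{-\alpha}+U'(c)^{-\alpha}=b\,U'(bc)^{-\alpha}.
\end{equation}
This is the dual boundary of the perpetual problem; compare \cite{JP21}. Put
\[
\Lambda(y,h)=(k-1)\int_h^\infty\Big(\frac{B_\infty(c)}{y}\Big)^k\dd c-h .
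\]

\begin{theorem}\label{T2}
Assume $\rho>r$ and $\int_1^\infty U'(c)^k\dd c<\infty$. Fix $h>0$. As $\tau\to\infty$, the thresholds have finite limits $x^L_\infty$, $x^H_\infty$, $x^*_\infty$, and
\begin{align}
e^{r\tau}\big(x^L(\tau,h)-x^L_\infty\big)&\to\frac br\,\Lambda(U'(bh),h),\label{limL}\\
e^{r\tau}\big(x^H(\tau,h)-x^H_\infty\big)&\to\frac br\,\Lambda(U'(h),h),\label{limH}\\
e^{r\tau}\big(x^*(\tau,h)-x^*_\infty\big)&\to\frac br\Big[\Lambda(B_\infty(h),h)-\frac{k\kappa^2B_\infty(h)R}{2(U'(h)-B_\infty(h))}\Big].\label{limS}
\end{align}
Here $R\in[0,\beta x^*_\infty]$ is the perpetual risk tolerance at $x^*_\infty$, defined in \eqref{R}. For $b=1$, with $u(c)=U'(c)/U'(h)$, the limit in \eqref{limS} is
\begin{equation}\label{limR}
\frac1r\Big[\int_h^\infty\big((k-1)u(c)^k-k\,u(c)^\beta\big)\dd c-h\Big].
\end{equation}
\end{theorem}

A positive limit means that the threshold overshoots its perpetual value, so it cannot be non-decreasing. In economic terms, a remote extra year gives an impatient agent almost no utility, but the floor must still be paid for in that year. The extra year thus acts as a tax on the eventual maximum of consumption. The inequality $\Lambda>0$ says that the risk-neutral expectation of this maximum has elasticity greater than one in the multiplier $y$. The tax then lowers the total outlay on the future and releases wealth for the present.

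The loss of monotonicity need not be a single overshoot.

\begin{theorem}\label{T3}
Assume $\rho>r$. Given $h>0$, a utility $U_0$ and a level $c_0>0$, there are a utility $U$ equal to $U_0$ on $(0,c_0]$ and horizons $\tau_1<\tau_1'<\tau_2<\tau_2'<\cdots$ tending to infinity such that
\[
(-1)^j\big[\xi(\tau_j',h)-\xi(\tau_j,h)\big]>0\quad\text{for all } j\ge1\text{ and each }\xi\in\{x^L,x^H,x^*\}.
\]
\end{theorem}

For power utility, failure is confined to intermediate risk aversion.

\begin{theorem}\label{T4}
Assume $\rho>r$ and $U'(c)=c^{-\gamma}$ with $\gamma>0$.
\begin{enumerate}
\item[(i)] Property {\rm(M)} holds if $\gamma\ge1$, and also if $\gamma\le1/\beta$.
\item[(ii)] There is $\gamma_1\in(1/k,1)$ such that, for $1/k<\gamma<\gamma_1$, all three thresholds exceed their limits for all large $\tau$, and {\rm(M)} fails.
\item[(iii)] If $b=1$ and $\gamma>1/k$, then
\[
e^{r\tau}\big(x^*(\tau,h)-x^*_\infty\big)\to\frac{hk\gamma\,(\alpha+1-\gamma\beta)}{r(\gamma k-1)(\gamma\beta-1)}.
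\]
In particular, {\rm(M)} fails for $1/k<\gamma<(\alpha+1)/\beta$.
\end{enumerate}
\end{theorem}

For $r=0.04$, $\rho=0.06$ and $\kappa=0.2$, the last interval is $1/2<\gamma<(3-\sqrt3)/2\approx0.634$. We do not decide (M) for every remaining $\gamma\in(1/\beta,1)$, nor do we estimate the first horizon at which it fails. The four theorems are proved in Section 7.

\section{Simplification of the Problem}

This section recalls the reduction of \cite{JP21,JO22,GGZL}, with short proofs of the form we need. Put
\[
M_s=e^{(\rho-r-\kappa^2/2)s-\kappa W_s},\qquad Z_s=e^{(r-\rho)s}M_s,\qquad Y_s=yM_s,\qquad \uY_s=\min_{u\le s}Y_u.
\]
Let $\Q$ be the law on path space under which $\ln M$ is a Brownian motion with variance rate $\kappa^2$ and drift $k\kappa^2/2$. On bounded time intervals it is the risk-neutral measure, with density $Z$. The first time $T_a$ at which $M$ reaches $a\le1$ satisfies
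\begin{equation}\label{hit}
\EQ e^{-rT_a}=a^\beta,\qquad\text{and}\qquad \Q(T_a<\infty)=a^k\ \text{ if }k>0.
\end{equation}
The discounted generator of $Y$ is $\LL=\frac12\kappa^2y^2\partial_{yy}+(\rho-r)y\partial_y-\rho$, and
\begin{equation}\label{power}
\LL y^q=\tfrac12\kappa^2(q-1-\alpha)(q-1+\beta)\,y^q .
\end{equation}

Let $\wU(y,h)=\max_{bh\le c\le h}(U(c)-cy)$. Its derivative in the second variable is
\[
f(y,c)=(U'(c)-y)^+-b\,(y-U'(bc))^+ .
\]
For each level $c>0$, consider the stopping problem
\begin{equation}\label{w}
w(y,\tau,c)=\sup_{\theta\le\tau}\E\int_0^\theta e^{-\rho s}\big(-f(Y_s,c)\big)\dd s .
\end{equation}
We use the following standard facts \cite{BL82,PS06}. The function $w(\cdot,\cdot,c)$ is continuous, belongs to $W^{2,1}_{p,\rm loc}$ for all $p<\infty$, and solves
\begin{equation}\label{obs}
\min\{w_\tau-\LL w+f,\ w\}=0,\qquad w(y,0,c)=0 .
\end{equation}
The first entry into $\{w=0\}$ is optimal. In the variable $z=\ln y$, \eqref{obs} is the obstacle problem of \cite{GGZL}.

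By \eqref{w}, $0\le w\le y/r$, and $w$ is non-decreasing in $y$ and $\tau$. Define
\[
B(\tau,c)=\sup\{y:w(y,\tau,c)=0\}\quad(\tau>0),\qquad B(0,c)=U'(c).
\]

\begin{lemma}\label{B}
\begin{enumerate}
\item[(a)] $\frac{\alpha}{\alpha+1}U'(c)\le B(\tau,c)\le U'(c)$.
\item[(b)] $B(\tau,c)$ depends on $U$ and $c$ only through the pair $(U'(c),U'(bc))$. It is non-decreasing and homogeneous of degree one in this pair. Hence $B(\tau,c')/B(\tau,c)$ lies between $U'(c')/U'(c)$ and $U'(bc')/U'(bc)$.
\item[(c)] $B$ is continuous on $[0,\infty)\times(0,\infty)$, non-increasing in $\tau$, and strictly decreasing in $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a=U'(c)$. If $y>a$, waiting until $Y$ reaches $a$ or time runs out gives a positive value in \eqref{w}. So $B\le a$. Next, put $y_0=\alpha a/(\alpha+1)$ and
\[
\bar w(y)=\Big(\frac yr-\frac a\rho+\frac{y_0^\beta y^{1-\beta}}{r(\beta-1)}\Big)\one_{\{y>y_0\}} .
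\]
This function is $C^1$, convex and non-negative, and $-\LL\bar w=(y-a)\one_{\{y>y_0\}}\ge y-a\ge-f$. It\^o's formula gives $w\le\bar w$, so $B\ge y_0$.

(b) The reward $-f$ is homogeneous of degree one in $(y,U'(c),U'(bc))$ and non-increasing in the last two entries. The value $w$ inherits both properties.

(c) In view of (a), (b) and the monotonicity of $w$, only continuity in $\tau$ remains. Suppose $y_1=B(\tau_0+,c)<y_2=B(\tau_0-,c)$, where $B(0-,c)$ means $U'(c)$. On $(y_1,y_2)$ we have $w(\cdot,\tau_0,c)=0$, while $\LL w=w_\tau+f\ge f>0$ for $\tau>\tau_0$. Letting $\tau\downarrow\tau_0$ in the sense of distributions gives a contradiction.
\end{proof}

Let $h^*(y,\tau)$ be the solution $c$ of $B(\tau,c)=y$, or $0$ if there is none. It is continuous and non-increasing in both variables, with $h^*(y,0)=I(y)$. With $\inf\emptyset=\infty$, define
\begin{align}
\theta_c^\tau&=\inf\{s\in[0,\tau]:Y_s\le B(\tau-s,c)\},\nonumber\\
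H_s^\tau&=h\vee\max_{u\le s}h^*(Y_u,\tau-u),\qquad
C_s^\tau=\big(I(Y_s)\vee bH_s^\tau\big)\wedge H_s^\tau.\label{plan}
\end{align}
For $c>h$, we have $H_s^\tau\ge c$ exactly when $\theta^\tau_c\le s$. Lemma \ref{B}(a) gives
\begin{equation}\label{Hbound}
I\big(\tfrac{\alpha+1}{\alpha}\uY_s\big)\le H^\tau_s\le h\vee I(\uY_s).
\end{equation}
By \eqref{U}, the upper bound has moments of all orders. Finally, set
\begin{gather*}
v(y,\tau,h)=\E\int_0^\tau e^{-\rho s}\wU(Y_s,H^\tau_s)\dd s,\qquad
\XX(y,\tau,h)=\EQ\int_0^\tau e^{-rs}C^\tau_s\dd s,\\
g(y,\tau,c)=\sup_{\theta\le\tau}\E\int_\theta^\tau e^{-\rho s}f(Y_s,c)\dd s
=w(y,\tau,c)+\E\int_0^\tau e^{-\rho s}f(Y_s,c)\dd s .
\end{gather*}

\begin{proposition}\label{dual}
We have
\begin{equation}\label{layers}
v(y,\tau,h)=\E\int_0^\tau e^{-\rho s}\wU(Y_s,h)\dd s+\int_h^\infty g(y,\tau,c)\dd c,
\end{equation}
and $v_h=-w$, $v_y=-\XX$. For $\tau>0$, the map $\XX(\cdot,\tau,h)$ is a decreasing bijection from $(0,\infty)$ onto $(bhA(\tau),\infty)$. At $x=\XX(y,\tau,h)$, the plan $C^\tau$ is the unique optimal consumption, and $V_x=y$.
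\end{proposition}

\begin{proof}
For any adapted non-decreasing process $H'\ge h$,
\[
\wU(Y_s,H'_s)=\wU(Y_s,h)+\int_h^\infty f(Y_s,c)\one_{\{H'_s>c\}}\dd c .
\]
Fubini's theorem applies, since $\int_h^\infty f^+(Y_s,c)\dd c\le U'(h)I(Y_s)$. Hence $\E\int_0^\tau e^{-\rho s}\wU(Y_s,H'_s)\dd s$ is at most the right side of \eqref{layers}. Equality holds for $H'=H^\tau$, because each $\theta_c^\tau\wedge\tau$ is optimal. This proves \eqref{layers}, and $v_h=-w$ follows.

Consequently, every plan $C'$ of finite cost that obeys \eqref{dd} satisfies
\begin{equation}\label{weak}
\E\int_0^\tau e^{-\rho s}U(C'_s)\dd s\le v(y,\tau,h)+y\,\EQ\int_0^\tau e^{-rs}C'_s\dd s .
\end{equation}
The plan $C^\tau$ obeys \eqref{dd} and gives equality. Admissible plans cost at most $x$, and $C^\tau$ can be replicated from its cost $\XX$, with the required integrability by \eqref{Hbound}. So $C^\tau$ is optimal at $x=\XX$. It is unique by strict concavity.

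Pathwise, $C^\tau_s$ is continuous and non-increasing in $y$, and strictly decreasing where $H_s^\tau>h$. It tends to $\infty$ as $y\to0$ and to $bh$ as $y\to\infty$. This gives the bijection. Applying \eqref{weak} to the plans of other multipliers shows that $-\XX$ is a subgradient of $v$. Since $\XX$ is continuous, $v_y=-\XX$. Thus $V=\min_y(v+xy)$ and $V_x=y$.
\end{proof}

Taking $s=0$ in \eqref{plan} gives \eqref{rule}, with
\begin{equation}\label{thr}
x^L=\XX(U'(bh),\tau,h),\qquad x^H=\XX(U'(h),\tau,h),\qquad x^*=\XX(B(\tau,h),\tau,h).
\end{equation}
These are the free boundaries of \cite{GGZL}, written in terms of the remaining horizon.

\section{The Horizon Effect in the Obstacle Problem}

In this section $c$ is fixed and often omitted. We write $a=U'(bc)$ and define
\begin{equation}\label{Gamma}
\Gamma(y,\tau)=e^{(r-\rho)\tau}\E\big[(Y_\tau-a)^+;\ \theta^\tau>\tau\big]
=\EQ\big[(y-a/M_\tau)^+;\ \theta^\tau>\tau\big].
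\end{equation}
This is the value of a down-and-out call with a rising barrier, normalized so that a forward contract has delta one.

\subsection{The time derivative of the solution}

\begin{lemma}\label{wtau}
For $\tau>0$, the derivative $w_\tau$ exists, is continuous, and satisfies
\[
w_\tau(y,\tau)=-e^{-\rho\tau}\E\big[f(Y_\tau);\ \theta^\tau>\tau\big]=be^{-r\tau}\Gamma(y,\tau).
\]
\end{lemma}

\begin{proof}
For $s\le\tau$, let $N_{s,\tau}=\max_{u\le s}B(\tau-u)/M_u$. It is continuous in $(s,\tau)$, and $\theta^\tau>s$ exactly when $N_{s,\tau}<y$.

The law of $N_{\tau,\tau}$ has no atoms. Indeed, $M$ falls below $1$ immediately and $B(\tau-u)\ge B(\tau)$, so almost surely the maximum is not attained at $u=0$. It therefore equals the maximum over $[\varepsilon,\tau]$ for some rational $\varepsilon>0$. For each $\varepsilon$, the latter is $1/M_\varepsilon$ times an independent positive variable, and so has no atoms.

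Let $\tau<\tau'$. Using $\theta^\tau\wedge\tau'$ at horizon $\tau'$, and $\theta^{\tau'}\wedge\tau$ at horizon $\tau$, we obtain
\begin{align*}
\int_\tau^{\tau'}e^{-\rho s}\E[-f(Y_s);N_{\tau,\tau}<y]\dd s
&\le w(y,\tau')-w(y,\tau)\\
&\le\int_\tau^{\tau'}e^{-\rho s}\E[-f(Y_s);N_{s,\tau'}<y]\dd s .
\end{align*}
Divide by $\tau'-\tau$ and let both horizons tend to the same positive limit. Dominated convergence gives the first formula and its continuity. On $\{\theta^\tau>\tau\}$ we have $Y_\tau>U'(c)$, so $-f(Y_\tau)=b(Y_\tau-a)^+$.
\end{proof}

\begin{lemma}\label{delta}
Let $\ell=\max\{k,1\}$. For $y<y'$,
\[
0\le\Gamma(y',\tau)-\Gamma(y,\tau)\le\ell\,(y'-y).
\]
\end{lemma}

\begin{proof}
The lower bound holds pathwise. For the upper bound, we first show that
\begin{equation}\label{near}
\Gamma(y,\tau)\le\ell\,(y-B(\tau))^+,\qquad\tau\ge0.
\end{equation}
We may assume $y>B:=B(\tau)$. Let $\psi(y)=y-B^\ell y^{1-\ell}$. The process $e^{(r-\rho)s}\psi(Y_s)$ is a martingale if $k\ge1$. If $k<1$, it equals $yZ_s-Be^{(r-\rho)s}$ and is a supermartingale. Up to time $\theta^\tau\wedge\tau$ we have $Y\ge B$, hence $\psi(Y)\ge Y-B\ge(Y-a)^+$. Optional stopping gives $\Gamma\le\psi(y)$. Since $\psi$ is concave with $\psi(B)=0$ and $\psi'(B)=\ell$, this proves \eqref{near}.

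Now let $\theta$ be the hitting time $\theta^\tau$ for the path started at $y$. On $\{\theta>\tau\}$ both paths survive, and their normalized payoffs differ by at most $(y'-y)Z_\tau$. On $\{\theta\le\tau\}$ the lower path pays nothing, and $yM_\theta\le B(\tau-\theta)$. By the strong Markov property and \eqref{near}, the conditional value of the upper path is then
\[
e^{(r-\rho)\theta}\Gamma(y'M_\theta,\tau-\theta)\le\ell\,(y'-y)Z_\theta .
\]
The claim follows from $\E Z_{\theta\wedge\tau}=1$.
\end{proof}

\subsection{The free boundary at long horizons}

\begin{proposition}\label{Blong}
Assume $\rho>r$. As $\tau\to\infty$, $B(\tau)$ decreases to the root $B_\infty$ of \eqref{root}, and
\begin{align}
\Gamma(y,\tau)&\to y\big(1-(B_\infty/y)^k\big)^+,\label{Glim}\\
e^{r\tau}\big(B(\tau)-B_\infty\big)&\to\frac{bk\kappa^2B_\infty^2}{2r\,(U'(c)-B_\infty)}.\label{Brate}
\end{align}
\end{proposition}

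\begin{proof}
For now, let $B_\infty>0$ denote the limit of $B(\tau)$. Under $\Q$ we have $M_s\to\infty$, so $N_{\tau,\tau}\to B_\infty\max_{s\ge0}M_s^{-1}$ almost surely. Then \eqref{Glim} follows from \eqref{Gamma} and \eqref{hit}.

By \eqref{obs}, $w_\tau-\LL w=-f\one_{\{y>B(\tau)\}}$ almost everywhere. Multiply by $y^{-\alpha-2}$ and integrate in $y$. By \eqref{power}, the formal adjoint of $\LL$ annihilates this weight. There is no boundary contribution: $w$ vanishes near $y=0$, and a smooth cutoff on $[m,2m]$ produces an error $O(m^{-\alpha})$ because $w\le y/r$. Thus, for almost every $\tau$, and then for every $\tau>0$ by continuity,
\begin{equation}\label{moment}
-\int_{B(\tau)}^\infty y^{-\alpha-2}f(y)\dd y=be^{-r\tau}\int_{B_\infty}^\infty y^{-\alpha-2}\Gamma(y,\tau)\dd y .
\end{equation}
Since $0\le\Gamma\le y$, letting $\tau\to\infty$ gives $\int_{B_\infty}^\infty y^{-\alpha-2}f\dd y=0$. The function $f$ is positive below $U'(c)$. Above $U'(c)$ it is non-positive and not identically zero. So this equation has only one root, which lies below $U'(c)$. Evaluating the integral gives \eqref{root}.

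The left side of \eqref{moment} therefore equals $\int_{B_\infty}^{B(\tau)}y^{-\alpha-2}(U'(c)-y)\dd y$. By \eqref{Glim}, the integral on the right tends to
\[
B_\infty^{-\alpha}\Big(\frac1\alpha-\frac1\beta\Big)=\frac{k\kappa^2}{2r}B_\infty^{-\alpha}.
\]
This proves \eqref{Brate}.
\end{proof}

By Lemma \ref{B}(b), $B_\infty(c)$ is continuous and strictly decreasing in $c$.

\section{The Horizon Effect in the Dual Problem}

The function $f(\cdot,c)$ is a put minus a multiple of a call. We pair the call at level $c$ with the put at level $bc$, which has the same strike.

\begin{proposition}\label{vtau}
For $\tau>0$,
\begin{equation}\label{env}
v_\tau(y,\tau,h)=e^{-\rho\tau}\E\,\wU(Y_\tau,H_\tau^\tau)=e^{-\rho\tau}\E\big[U(C^\tau_\tau)-Y_\tau C^\tau_\tau\big].
\end{equation}
Moreover, with $J(y,\tau,c)=e^{(r-\rho)\tau}U'(bc)-y+\Gamma(y,\tau,c)$,
\begin{equation}\label{key}
e^{r\tau}v_\tau(y,\tau,h)=e^{(r-\rho)\tau}U(bh)-bhy+b\int_h^\infty J(y,\tau,c)\dd c .
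\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{wtau} gives $g_\tau=e^{-\rho\tau}\E[f(Y_\tau,c);\theta_c^\tau\le\tau]$. Also,
\[
\int_h^\infty|f(Y_\tau,c)|\one_{\{\theta^\tau_c\le\tau\}}\dd c\le(U'(h)+Y_\tau)H_\tau^\tau .
\]
By \eqref{layers}, \eqref{Hbound} and Fubini's theorem, $v=\int_0^\tau e^{-\rho s}\E\,\wU(Y_s,H^s_s)\dd s$. The integrand is continuous, so \eqref{env} holds.

Now $\wU(y,h)=U(bh)-bhy+\int_{bh}^h(U'(c)-y)^+\dd c$, and $Y_\tau<U'(c)$ implies $\theta^\tau_c\le\tau$. Hence
\begin{align*}
\wU(Y_\tau,H^\tau_\tau)={}&U(bh)-bhY_\tau+\int_{bh}^\infty(U'(c)-Y_\tau)^+\dd c\\
&-b\int_h^\infty(Y_\tau-U'(bc))^+\one_{\{\theta_c^\tau\le\tau\}}\dd c .
\end{align*}
Replace $c$ by $bc$ in the first integral and take expectations. This gives \eqref{key} with the integrand
\begin{equation}\label{J}
\EQ\big[(a/M_\tau-y)^+\big]-\EQ\big[(y-a/M_\tau)^+;\ \theta^\tau_c\le\tau\big],\qquad a=U'(bc).
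\end{equation}
By put--call parity, \eqref{J} equals $J$.
\end{proof}

\begin{proposition}\label{mono}
Let $0<\tau<\tau'$. If $\rho\le r$, then
\[
\XX(y,\tau',h)-\XX(y,\tau,h)\ge bh\,\big(A(\tau')-A(\tau)\big).
\]
If \eqref{RRA} holds, then in every environment
\[
\XX(y,\tau',h)-\XX(y,\tau,h)\ge\frac1y\int_\tau^{\tau'}e^{-\rho s}\E\big[C^s_sU'(C^s_s)\big]\dd s>0 .
\]
\end{proposition}

\begin{proof}
If $\rho\le r$, then $\ell=1$ in Lemma \ref{delta}, so $J$ is non-increasing in $y$. By \eqref{key}, the function
\[
v(y,\tau',h)-v(y,\tau,h)+bhy\,\big(A(\tau')-A(\tau)\big)
\]
is also non-increasing in $y$. Differentiating gives the first bound.

Under \eqref{RRA}, $cU'(c)$ is non-increasing. By Lemma \ref{B}(b), so is $cB(\tau,c)$. Thus $yI(y)$ and $yh^*(y,\tau)$ are non-decreasing in $y$. By \eqref{plan}, the same holds pathwise for $yC$, where $C=C_s^s$. Replacing $y$ by $\lambda y$ with $\lambda>1$ therefore replaces $C$ by $C/\nu$, for some random $\nu\in[1,\lambda]$.

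At the final date $H_s^s\ge I(Y_s)$, so $Y_s\ge U'(C)$. The quantity $U(C)-Y_sC$ in \eqref{env} thus falls by
\[
U(C)-U(C/\nu)+Y_sC\Big(\frac\lambda\nu-1\Big)\ge CU'(C)\Big(\ln\nu+\ln\frac\lambda\nu\Big)=CU'(C)\ln\lambda .
\]
Take discounted expectations, integrate over $s\in[\tau,\tau']$, divide by $\ln\lambda$, and let $\lambda\downarrow1$.
\end{proof}

\begin{proposition}\label{Xlong}
Under the assumptions of Theorem \ref{T2}, the limit $\XX_\infty(y,h)=\lim_{\tau\to\infty}\XX(y,\tau,h)$ exists and satisfies
\begin{equation}\label{Xbound}
\XX_\infty(y,h)\le\frac1r\Big[h+\int_h^\infty\Big(\frac{U'(c)}{y}\Big)^\beta\dd c\Big]<\infty .
\end{equation}
It is $C^1$ in $y$ on $[B_\infty(h),\infty)$, and
\begin{equation}\label{R}
R:=-B_\infty(h)\,\partial_y\XX_\infty(B_\infty(h)+,h)\in\big[0,\ \beta\XX_\infty(B_\infty(h),h)\big].
\end{equation}
If $y_\tau\to y\ge B_\infty(h)$ as $\tau\to\infty$, then
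\begin{equation}\label{Xrate}
e^{r\tau}\big[\XX(y_\tau,\tau,h)-\XX_\infty(y_\tau,h)\big]\to\frac br\,\Lambda(y,h).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the limit.} As $\tau\to\infty$, $h^*(\cdot,\tau)$ decreases to the inverse of $B_\infty$, locally uniformly by Dini's theorem. So $H^\tau_s$ and $C^\tau_s$ converge to the processes defined by \eqref{plan} with this inverse. They are dominated by $h\vee I(\uY_s)$. By \eqref{hit},
\begin{equation}\label{cost}
\EQ\int_0^\infty e^{-rs}\big(h\vee I(\uY_s)\big)\dd s=\frac1r\Big[h+\int_h^\infty\Big(1\wedge\frac{U'(c)}y\Big)^\beta\dd c\Big].
\end{equation}
This is finite because $\beta>k$. Dominated convergence gives the limit and \eqref{Xbound}.

Write $B=B_\infty(h)$ and $F(y)=\EQ\int_0^\infty e^{-rs}[(I(Y_s)\vee bh)\wedge h]\dd s$. The function $F$ is the resolvent of a bounded continuous function, so it is $C^2$. In the limit plan the maximum stays at $h$ until $Y$ reaches $B$. For $y\ge B$, the strong Markov property gives
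\begin{gather*}
\XX_\infty(y,h)=F(y)+(B/y)^\beta\big(\XX_\infty(B,h)-F(B)\big),\\
\XX_\infty(y,h)\ge(B/y)^\beta\XX_\infty(B,h).
\end{gather*}
The first relation gives the smoothness. The second, together with monotonicity in $y$, gives \eqref{R}.

\emph{Step 2: the case $y>B_\infty(h)$.} Since $k>1$, we have $(t-y)^+\le y(t/y)^k$ for $t>0$. Also $\EQ M_\tau^{-k}=1$. So the first term in \eqref{J} is at most $y(U'(bc)/y)^k$. The second is at most $y\,\Q(\theta^\tau_c\le\tau)\le y(U'(c)/y)^k$. Therefore
\[
|J(y,\tau,c)|\le y\,\big(U'(bc)/y\big)^k,
\]
which is integrable in $c$. Let $\Psi(y,\tau)=e^{r\tau}v_\tau(y,\tau,h)$. By \eqref{key}, $\Psi$ is bounded for $y$ in compact sets, uniformly in $\tau$. By \eqref{Glim},
\[
\Psi(y,\tau)\to-by\Big[h+\int_h^\infty\Big(\frac{B_\infty(c)}y\Big)^k\dd c\Big],\qquad y>B_\infty(h).
\]
The derivative of this limit in $y$ is $b\Lambda(y,h)$.

On $\{y>B(\tau,h)\}$ we have $g_\tau=\LL g$ for every $c\ge h$. By \eqref{layers}, $v_\tau-\LL v=\wU(y,h)$ there in the sense of distributions. Hence $\Psi$ is a smooth solution of $\Psi_\tau=\LL\Psi+r\Psi$ on that set. For $y$ in a compact subset of $(B_\infty(h),\infty)$ and all large $\tau$, interior parabolic estimates bound $\Psi_y$ and $\Psi_{yy}$. It follows that $\Psi_y\to b\Lambda$ locally uniformly. Since
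\[
\XX(y,\tau,h)-\XX_\infty(y,h)=\int_\tau^\infty e^{-rs}\Psi_y(y,s)\dd s,
\]
we obtain \eqref{Xrate}.

\emph{Step 3: the case $y=B_\infty(h)$.} Let $h'>h$. Then $v(\cdot,\cdot,h)-v(\cdot,\cdot,h')=\int_h^{h'}w\dd c$. For $\tau'>\tau$, Lemmas \ref{wtau} and \ref{delta} show that $w(\cdot,\tau',c)-w(\cdot,\tau,c)$ has Lipschitz constant at most $bke^{-r\tau}/r$. Differentiate in $y$ and let $\tau'\to\infty$. We find that the left sides of \eqref{Xrate} for $h$ and for $h'$ differ by at most $bk(h'-h)/r$. Step 2 applies to $h'$, because $B_\infty(h')<y$. Letting $h'\downarrow h$ completes the proof.
\end{proof}

\section{The Horizon Effect in the Original Problem}

\begin{lemma}\label{link}
If $\XX$ is non-decreasing in $\tau$ for all $y$ and $h$, then {\rm(M)} holds. If {\rm(M)} holds, then $x^*$ is non-decreasing in $\tau$, and so is $x^H$ when $b<1$.
\end{lemma}

\begin{proof}
In the first case, the solution $y$ of $\XX(y,\tau,h)=x$ is non-decreasing in $\tau$. By \eqref{plan}, $C_0^\tau$ is non-increasing in both $y$ and $\tau$, so (M) follows. For the second claim, \eqref{rule} shows that $c^*>h$ exactly when $x>x^*$. If $b<1$, it also shows that $c^*\ge h$ exactly when $x\ge x^H$. If either threshold fell between two horizons, a wealth level strictly between its two values would violate (M).
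\end{proof}

\subsection{Proof of Theorem \ref{T2}}

The limits \eqref{limL} and \eqref{limH} follow from \eqref{thr} and \eqref{Xrate}. Put $y_\tau=B(\tau,h)$ and $x^*_\infty=\XX_\infty(B_\infty(h),h)$. Then
\[
x^*(\tau,h)-x^*_\infty=\big[\XX(y_\tau,\tau,h)-\XX_\infty(y_\tau,h)\big]+\big[\XX_\infty(y_\tau,h)-\XX_\infty(B_\infty(h),h)\big].
\]
Apply \eqref{Xrate} to the first bracket, and \eqref{R} and \eqref{Brate} to the second. This gives \eqref{limS}.

If $b=1$, then \eqref{root} gives $B_\infty=\alpha U'/(\alpha+1)$, and consumption equals its maximum. By \eqref{hit}, for $y\ge B_\infty(h)$,
\[
\XX_\infty(y,h)=\frac1r\Big[h+\int_h^\infty\Big(\frac{B_\infty(c)}y\Big)^\beta\dd c\Big],
\qquad\text{so}\qquad R=\frac\beta r\int_h^\infty u(c)^\beta\dd c .
\]
Since $\kappa^2\alpha\beta=2r$, the limit \eqref{limS} becomes \eqref{limR}. \qed

\subsection{Proof of Theorem \ref{T3}}

We may assume $c_0\ge\max\{h,1\}$. Fix $L>U_0'(c_0)c_0^{1/\beta}$. Let $\mathcal U$ be the set of utilities that equal $U_0$ on $(0,c_0]$ and satisfy $U'(c)\le Lc^{-1/\beta}$ for $c\ge c_0$. The numbers $U'(bh)$, $U'(h)$, $B(\tau,h)$ and $B_\infty(h)$ are the same for all members of $\mathcal U$.

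\emph{Changing the tail.} Let $U\in\mathcal U$, $\bar c\ge c_0$ and $\gamma\ge1/\beta$. Let $\chi$ rise smoothly from $0$ to $1$ on a short interval starting at $\bar c$. For small $\varepsilon>0$, the function
\[
(1-\chi)U'+\chi\,\varepsilon c^{-\gamma}
\]
is the marginal utility of a member of $\mathcal U$ that agrees with $U$ on $(0,\bar c]$. The same construction, applied to $U_0$ at $c_0$, shows that $\mathcal U$ is not empty.

\emph{Forcing a rise.} Take $\gamma=1/\beta$. Then $\int_h^\infty U'(c)^\beta\dd c=\infty$. Use $C^\tau\ge bH^\tau$, the lower bound in \eqref{Hbound}, and the identity \eqref{cost}, which holds whether or not its sides are finite. We obtain $x^L(\tau,h)\to\infty$. Hence there are arbitrarily late horizons $\tau<\tau'$ between which all three thresholds strictly rise.

\emph{Forcing a fall.} Take $\gamma=1/k$, and multiply the resulting marginal utility by $\exp\{-((c-m)^+)^2\}$ with $m>\bar c$. This gives a member of $\mathcal U$ to which Theorem \ref{T2} applies. As $m\to\infty$, the integral $\int_h^\infty U'(c)^k\dd c$ tends to infinity, while $\int_h^\infty U'(c)^\beta\dd c$ stays bounded. By Lemma \ref{B}(a), the three values of $\Lambda$ in \eqref{limL}--\eqref{limS} tend to infinity. By \eqref{Xbound} and \eqref{R}, $R$ stays bounded. For large $m$, all three limits are therefore positive. Hence there are arbitrarily late horizons $\tau<\tau'$ between which all three thresholds strictly fall.

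\emph{Stability.} For every member of $\mathcal U$, the processes $H^\tau$, $C^\tau$ and $I(Y)$ are bounded on $[0,\tau]$ by $\widehat C=c_0\vee(L/\uY_\tau)^\beta$. Suppose that two members agree on $(0,\bar c]$. By Lemma \ref{B}(b), their plans coincide on $\{\widehat C<\bar c\}$. So their values of $\XX(y,\tau,h)$ differ by at most $\tau\,\EQ[\widehat C;\widehat C\ge\bar c]$, which tends to $0$ as $\bar c\to\infty$.

\emph{Induction.} Start from any member of $\mathcal U$, with $\bar c_0=c_0$ and $\tau_0'=0$. At step $j$, change the current utility above $\bar c_{j-1}$ to force a fall if $j$ is odd and a rise if $j$ is even. Choose the horizons so that $\tau_j'>\tau_j>\tau_{j-1}'+1$. By stability, there is $\bar c_j>\bar c_{j-1}+1$ such that the three strict inequalities hold for every member of $\mathcal U$ that agrees with the new utility on $(0,\bar c_j]$. The utilities so constructed are eventually the same on each bounded interval. Their limit belongs to $\mathcal U$ and satisfies all the inequalities. \qed

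\subsection{Proof of Theorem \ref{T1}}

Both sufficiency statements follow from Proposition \ref{mono} and Lemma \ref{link}. The claims about $V_x$, $x^L$ and $x^H$ follow from the same proposition. For $x^*$ we also use $B(\tau',h)\le B(\tau,h)$, which gives $x^*(\tau',h)\ge\XX(B(\tau,h),\tau',h)$ for $\tau'>\tau$.

Necessity in (i) follows from Theorem \ref{T3} and Lemma \ref{link}.

For necessity in (ii), suppose that $-hU''(h)/U'(h)<1$ for some $h$. There are $\gamma\in(0,1)$ and $\lambda>1$ such that $u(c)=U'(c)/U'(h)\ge(c/h)^{-\gamma}$ on $[h,\lambda h]$. As $k\to\infty$,
\[
(k-1)\int_h^\infty u(c)^k\dd c\ \ge\ h\,\frac{k-1}{\gamma k-1}\big(1-\lambda^{1-\gamma k}\big)\ \to\ \frac h\gamma>h .
\]
Using \eqref{U}, fix $k>1$ so large that the left side is finite and exceeds $h$.

Now fix $r$, put $\rho=r+(k-1)\kappa^2/2$, and let $\kappa\downarrow0$. Then $k$ is unchanged and $\alpha,\beta\to\infty$. By Lemma \ref{B}(a),
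\[
\Lambda(U'(h),h)\ge\Big(\frac\alpha{\alpha+1}\Big)^k(k-1)\int_h^\infty u(c)^k\dd c-h,
\]
which is positive for small $\kappa$. If $b<1$, then \eqref{limH} and Lemma \ref{link} show that (M) fails. If $b=1$, note that $\int_h^\infty u^\beta\dd c\to0$ by dominated convergence. So \eqref{limR} is positive for small $\kappa$, and (M) fails again. \qed

\subsection{Proof of Theorem \ref{T4}}

(i) The case $\gamma\ge1$ is contained in Theorem \ref{T1}. Let $p=1/\gamma\ge\beta$, and normalize $U(0)=0$. The definitions of Section 4 extend to $h=0$, with $\wU(y,0)=0$. So does Proposition \ref{dual}, since $\int_0^\infty f^+(y,c)\dd c=y^{1-p}/(p-1)$. By homogeneity, for some function $K\ge0$,
\[
\XX(y,\tau,0)=K(\tau)y^{-p},\qquad \int_0^\infty g(y,\tau,c)\dd c=v(y,\tau,0)=\frac{K(\tau)}{p-1}\,y^{1-p}.
\]
Restricting to stopping times $\theta\ge\varepsilon$ gives $g(y,\tau+\varepsilon,c)\ge e^{-\rho\varepsilon}\E\,g(Y_\varepsilon,\tau,c)$. Integrating in $c$ and using \eqref{power}, we get
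\[
K(\tau+\varepsilon)\ge e^{\kappa^2(p+\alpha)(p-\beta)\varepsilon/2}K(\tau)\ge K(\tau).
\]

Now let $h>0$, $\tau<\tau'$ and $\theta=\theta_h^\tau\wedge\tau$. Before $\theta$, the plans for the two horizons coincide and both maxima equal $h$. Hence
\[
\XX(y,\tau',h)-\XX(y,\tau,h)=\EQ\Big[e^{-r\theta}\big(\XX(Y_\theta,\tau'-\theta,h)-\XX(Y_\theta,\tau-\theta,h)\big)\Big].
\]
On $\{\theta=\tau\}$ the subtracted term is zero. On $\{\theta<\tau\}$ we have $h^*(Y_\theta,\tau-\theta)\ge h$. Since $\XX$ is non-decreasing in $h$, it follows that
\[
\XX(Y_\theta,\tau-\theta,h)=K(\tau-\theta)Y_\theta^{-p}\le K(\tau'-\theta)Y_\theta^{-p}\le\XX(Y_\theta,\tau'-\theta,h).
\]
Lemma \ref{link} gives (M).

(ii) The thresholds are proportional to $h$, so take $h=1$ and $1/k<\gamma<1$. By Lemma \ref{B}(b), $B_\infty(c)=\eta_\gamma c^{-\gamma}$, where $\eta_\gamma$ is non-decreasing in $\gamma$. Thus $\alpha/(\alpha+1)\le\eta_\gamma\le\eta_1<1$. The three arguments $y$ of $\Lambda$ in Theorem \ref{T2} are at most $1/b$, so
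\[
\Lambda(y,1)\ge\frac{k-1}{\gamma k-1}\Big(\frac{b\alpha}{\alpha+1}\Big)^k-1\to\infty\quad\text{as }\gamma\downarrow1/k.
\]
Since $\gamma\beta>\beta/k>1$, \eqref{Xbound} and \eqref{R} show that $R$ stays bounded. All three limits are therefore positive for $\gamma$ close to $1/k$, and (M) fails by Lemma \ref{link}.

(iii) With $u(c)=(c/h)^{-\gamma}$, the expression \eqref{limR} equals
\[
\frac hr\Big[\frac{k-1}{\gamma k-1}-\frac k{\gamma\beta-1}-1\Big]
=\frac{hk\gamma\,(\alpha+1-\gamma\beta)}{r(\gamma k-1)(\gamma\beta-1)} .
\]
When this is positive, (M) fails by Lemma \ref{link}. \qed

\begin{thebibliography}{99}

\bibitem{Arun12} T. Arun, The Merton problem with a drawdown constraint on consumption, arXiv:1210.5205, 2012.

\bibitem{BL82} A. Bensoussan and J.-L. Lions, \emph{Applications of Variational Inequalities in Stochastic Control}, North-Holland, 1982.

\bibitem{CCC11} X. Chen, H. Cheng and J. Chadam, Far-from-expiry behavior of the American put option on a dividend-paying asset, \emph{Proc. Amer. Math. Soc.} 139 (2011), 273--282.

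\bibitem{CLYY} X. Chen, X. Li, F. Yi and X. Yu, Optimal consumption under a drawdown constraint over a finite horizon, arXiv:2207.07848, 2022.

\bibitem{Dyb95} P. H. Dybvig, Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living, \emph{Rev. Econ. Stud.} 62 (1995), 287--313.

\bibitem{Fr75} A. Friedman, Parabolic variational inequalities in one space dimension and smoothness of the free boundary, \emph{J. Funct. Anal.} 18 (1975), 151--176.

\bibitem{GGZL} C. Guan, X. Gu, W. Zhang and X. Li, Optimal consumption-investment for general utility with a drawdown constraint over a finite-time horizon, arXiv:2507.05115, 2025.

\bibitem{JKS18} J. Jeon, H. K. Koo and Y. H. Shin, Portfolio selection with consumption ratcheting, \emph{J. Econ. Dyn. Control} 92 (2018), 153--182.

\bibitem{JO22} J. Jeon and J. Oh, Finite horizon portfolio selection problem with a drawdown constraint on consumption, \emph{J. Math. Anal. Appl.} 506 (2022), 125542.

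\bibitem{JP21} J. Jeon and K. Park, Portfolio selection with drawdown constraint on consumption: a generalization model, \emph{Math. Methods Oper. Res.} 93 (2021), 243--289.

\bibitem{Mer69} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econ. Stat.} 51 (1969), 247--257.

\bibitem{vM76} P. van Moerbeke, On optimal stopping and free boundary problems, \emph{Arch. Rational Mech. Anal.} 60 (1976), 101--148.

\bibitem{PS06} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

\bibitem{Rie09} F. Riedel, Optimal consumption choice with intolerance for declining standard of living, \emph{J. Math. Econ.} 45 (2009), 449--464.

\bibitem{Tan23} A. Tanana, Utility maximization with ratchet and drawdown constraints on consumption in incomplete semimartingale markets, \emph{Ann. Appl. Probab.} 33 (2023), 4127--4162.

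\bibitem{WS14} J. G. Watson and J. S. Scott, Ratchet consumption over finite and infinite planning horizons, \emph{J. Math. Econ.} 54 (2014), 84--96.

\end{thebibliography}
\end{document}
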